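\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ai}{\operatorname{Ai}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A sharp Gaussian tail for the number of Wishart and GUE
eigenvalues beyond the bulk edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a real ($\beta=1$) or complex ($\beta=2$) white Wishart matrix of any
dimensions, the probability that $k\ge1$ or more eigenvalues exceed the
upper bulk edge is less than $e^{-\beta\pi k^2/2}$. The same holds for
the Gaussian orthogonal and unitary ensembles. A matching lower bound
shows that $\pi$ cannot be increased: the large-dimension limit of the
probability is asymptotic to $C_\beta k^{-\beta/12}e^{-\beta\pi k^2/2}$ as
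$k\to\infty$. In the complex case the count is stochastically increasing
in both dimensions. As an application we obtain a finite-sample bound on
the overestimation of rank in the Gaussian spiked covariance model.
\end{abstract}

\section{Introduction}

This paper determines how unlikely it is that several eigenvalues of a
Gaussian noise matrix lie above the bulk. The question comes from
\citet{john18}, who needed to control such eigenvalues for covariance
estimation in the spiked model \citep{dgj18}. We return to that
application in Section~\ref{sec:appl}.

Let $X$ be an $N\times n$ matrix of independent standard real ($\beta=1$)
or complex ($\beta=2$) Gaussian variables, with $\E|X_{ij}|^2=1$, and put
\[
 T_\beta(N,n)=\#\{\text{eigenvalues of }XX^*\text{ greater than }
 (\sqrt N+\sqrt n)^2\}.
\]
When $N\to\infty$ and $N/n\to\gamma\in(0,\infty)$, this count converges
in law to $T_\beta^*$, the number of positive points of the
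Airy$_\beta$ process \citep{sosh02}. The same limits arise from the
Gaussian orthogonal and unitary ensembles (GOE and GUE). Johnstone
evaluated the means of $T_1^*$ and $T_2^*$ as $0.170$ and $0.031$. His
computations for GUE with $N\le500$ show much more than a mean can
explain: two eigenvalues exit with probability of order $10^{-6}$, three
with probability of order $10^{-13}$, and both figures grow slowly
with $N$. We prove that
\begin{align}
 \Pr\{T_\beta(N,n)\ge k\}&<e^{-\beta\pi k^2/2}
   &&\text{for all }N,n,k\ge1, \label{eq:upper}\\
 \Pr\{T_\beta^*\ge k\}&\sim C_\beta\,k^{-\beta/12}e^{-\beta\pi k^2/2}
   &&\text{as }k\to\infty, \label{eq:lower}
\end{align}
with $0<C_\beta<\infty$. Thus no bound that is free of the dimensions can
improve on \eqref{eq:upper} by more than a factor of order
$k^{-\beta/12}$.

The closest earlier result known to us is Proposition 2.4 of
\citet{zhong24}, which gives $\Pr\{T_\beta^*\ge k\}\le Ce^{-ck^2}$ with
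unspecified constants. It is a step towards a large deviation principle
for the limiting process. \citet{mavi12} use a Coulomb gas calculation
for counts proportional to $N$, and \citet{chia17} studies the event that
no eigenvalue exits. The tail estimates of \citet{leri10} for the largest
eigenvalue, and of \citet{basl26} for the following ones, concern the
decay as the threshold moves away from the edge. \citet{trwi94} found the
asymptotics of a fixed eigenvalue of the Airy kernel on $(s,\infty)$ as
$s\to-\infty$, and \citet{shse21} compute these eigenvalues numerically.
Here the threshold stays at the edge, and we need an inequality for every
eigenvalue in every dimension.

The proof has two independent parts. A functional equation locates the
eigenvalues of the Airy kernel on $(0,\infty)$. A comparison of
conformal maps then shows that the eigenvalues of the finite Laguerre
kernels increase with the dimensions. Known identities transfer both
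results to real matrices.

\section{The Airy kernel case}
\label{sec:airy}

We treat the limit first, since the constant $\pi$ originates there. Let
$V$ be the operator on $L^2(0,\infty)$ with kernel $\Ai(x+y)$, and let
$\sigma_1,\sigma_2,\dots$ be its eigenvalues in order of decreasing
modulus. The Airy kernel on $(0,\infty)$ is $V^2$. For a determinantal
process with Hermitian trace class kernel, the number of points is
distributed as a sum of independent Bernoulli variables whose means are
the eigenvalues of the kernel \citep[Theorem 7]{hkpv06}. For $T_2^*$
these means are $\sigma_j^2$.

\begin{thm}\label{thm:airy}
(a) The sequence $|\sigma_j|$ is strictly decreasing, and
\[
 \sigma_j=(-1)^{j-1}\exp\{-\pi(j-\tfrac12)-\varepsilon_j\},
\]
where $\varepsilon_j>0$ for every $j$ and
$\varepsilon_j=1/(12j)+O(j^{-2})$.

(b) For every $k\ge1$, $\Pr\{T_2^*\ge k\}<e^{-\pi k^2}$.

(c) Put $\kappa=\lim_k k^{1/12}\exp(-\sum_{j\le k}\varepsilon_j)$ and
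$C_2=\kappa^2/\prod_{l\ge1}(1-e^{-2\pi l})$. As $k\to\infty$,
\[
 \Pr\{T_2^*\ge k\}\sim\Pr\{T_2^*=k\}\sim C_2\,k^{-1/6}e^{-\pi k^2}.
\]
\end{thm}

We use the following standard estimate twice. Let $f_0,f_1$ be positive
solutions of $(pf')'=qf$ on $(0,\infty)$, where $p>0$,
$p(f_0f_1'-f_0'f_1)=1$, and $f_1/f_0\to0$ at $0$. Suppose that
$\eta=\int_0^\infty f_0f_1|\varphi|<\infty$. The solution of
$(pf')'=(q+\varphi)f$ that is asymptotic to $f_0$ at infinity satisfies
\[
 f(x)=f_0(x)+\int_x^\infty\{f_0(x)f_1(t)-f_1(x)f_0(t)\}\varphi(t)f(t)\,dt .
\]
The expression in braces lies between $0$ and $f_0(x)f_1(t)$, so
iteration gives
\begin{equation}\label{eq:volterra}
 \Big|\lim_{x\to0}\frac{f(x)}{f_0(x)}-1-\int_0^\infty f_0f_1\varphi\Big|
 \le e^\eta-1-\eta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:airy}]
\emph{Step 1: a spectral determinant.} Consider
\begin{equation}\label{eq:ode}
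 -(xy')'+x^2y=Ey .
\end{equation}
With boundedness at $0$ as boundary condition, this problem has simple
eigenvalues $0<E_1<E_2<\cdots$ in $L^2(0,\infty)$. Its eigenfunctions form
an eigenbasis for $V$ (\citealp{trwi94}; \citealp[Theorem 2.4]{shse21}).

By the Liouville--Green theorem \citep[Chapter 6]{olver74},
\eqref{eq:ode} has a solution $y(x,E)$, entire in $E$, with
\[
 y\sim x^{-3/4}\exp(-\tfrac23x^{3/2}),\qquad y'\sim-x^{1/2}y
\]
as $x\to\infty$ in closed subsectors of $|\arg x|<\pi$. At the origin,
\[
 y=-D(E)\log x+\tilde D(E)+O(x\log x),\qquad xy'=-D(E)+O(x\log x).
\]
The zeros of the entire function $D$ are the $E_j$. They are simple,
because Green's identity gives
$|D'(E_j)\tilde D(E_j)|=\int_0^\infty y(x,E_j)^2dx$.

Apply \eqref{eq:volterra} with $\varphi=-E$, taking $f_0,f_1$ to be
positive multiples of the Bessel functions $K_0(\frac23x^{3/2})$ and
$I_0(\frac23x^{3/2})$. The product $f_0f_1$ is integrable. It is the
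diagonal of the Green function, so its integral is $\sum1/E_j$. Hence $D$
has exponential type, $D(0)>0$, and $D'(0)/D(0)=-\sum1/E_j$. Hadamard's
theorem now gives $D(E)=D(0)\prod_j(1-E/E_j)$.

\emph{Step 2: a functional equation.} Let $\omega=e^{2\pi i/3}$. The
function $y_1(x)=y(\omega^{-1}x,\omega E)$ also solves \eqref{eq:ode},
and $y_1\sim ix^{-3/4}\exp(\frac23x^{3/2})$ as $x\to+\infty$. Evaluating
the constant $x(yy_1'-y'y_1)$ at $0$ and at $\infty$, we find
\begin{equation}\label{eq:wronskian}
 D(E)\tilde D(\omega E)-\tilde D(E)D(\omega E)
 +\tfrac{2\pi i}{3}D(E)D(\omega E)=2i .
\end{equation}
Multiply by $D(\omega^2E)$ and sum over the three rotations of $E$. The
terms in $\tilde D$ cancel, and $Q=\sqrt\pi D$ satisfies
\begin{equation}\label{eq:functional}
 Q(E)Q(\omega E)Q(\bar\omega E)=Q(E)+Q(\omega E)+Q(\bar\omega E).
\end{equation}
In particular $Q(0)=\sqrt3$.

For $E\ge0$, both the modulus and the continuous argument $\vartheta(E)$
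of
\[
 Q(\bar\omega E)=\sqrt3\prod_j(1+e^{i\pi/3}E/E_j)
\]
are strictly increasing, and $\vartheta(0)=0$. Equation
\eqref{eq:functional} reads
$Q(E)(|Q(\bar\omega E)|^2-1)=2\Re Q(\bar\omega E)$. So $Q(E)$ vanishes
exactly when $\cos\vartheta(E)$ does, and
$\vartheta(E_j)=\pi(j-\frac12)$.

For $y=y(\cdot,E_j)$, as $x\to\infty$,
\[
 (Vy)(x)\sim y(0)x^{-1/2}\Ai(x)\sim\tilde D(E_j)\,y(x)/(2\sqrt\pi).
\]
By \eqref{eq:wronskian}, the corresponding eigenvalue of $V$ is
$-i/Q(\omega E_j)$. These numbers strictly decrease in modulus, so
\begin{equation}\label{eq:sigma}
 \sigma_j=(-1)^{j-1}/|Q(\bar\omega E_j)| .
\end{equation}

\emph{Step 3: the negative axis.} We claim that, as $\lambda\to+\infty$,
\begin{equation}\label{eq:wkb}
 \log Q(-\lambda^{4/3})=c\lambda+\frac{\pi}{12c\lambda}+o(\lambda^{-1}),
 \qquad c=\frac{\Gamma(1/4)^2}{3\sqrt\pi}.
\end{equation}
Put $x=\lambda^{2/3}t$, $\rho=\int_0^t\sqrt{(1+v^2)/v}\,dv$ and
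$g=\{t(1+t^2)\}^{1/4}$. With $\mathrm B$ the analytically continued beta
function, $\rho-\frac23t^{3/2}\to\frac12\mathrm B(\frac14,-\frac34)=c$ as
$t\to\infty$. Write $y=\lambda^{-1/2}e^{c\lambda}Y/g$. Then
$Y\sim e^{-\lambda\rho}$ at infinity, and
\[
 Y_{\rho\rho}=\Big(\lambda^2-\frac1{4\rho^2}+\varphi\Big)Y,\qquad
 \varphi=\frac{g_{\rho\rho}}g+\frac1{4\rho^2}.
\]
The function $\varphi$ is bounded, and is $O(\rho^{-2})$ at infinity. Let
$f_0=(2\lambda\rho/\pi)^{1/2}K_0(\lambda\rho)$. Comparing logarithmic
terms at the origin gives
$Q(-\lambda^{4/3})=e^{c\lambda}\lim_{\rho\to0}Y/f_0$. Here
$\lambda f_0f_1=\lambda\rho I_0(\lambda\rho)K_0(\lambda\rho)$ is bounded
and tends to $\frac12$. By \eqref{eq:volterra}, the limit of $Y/f_0$ is
therefore $1+(2\lambda)^{-1}\int\varphi\,d\rho+o(\lambda^{-1})$. Using
$g_{\rho\rho}/g=(g_\rho/g)_\rho+(g_\rho/g)^2$, we obtain
\begin{align*}
 \int_0^\infty\varphi\,d\rho
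 &=\frac1{16}\int_0^\infty
   \Big\{\frac{(1+3t^2)^2}{(1+t^2)^{5/2}}-1\Big\}\frac{dt}{t^{3/2}}\\
 &=\frac{\mathrm B(-\frac14,\frac{11}4)+15\,\mathrm B(\frac34,\frac74)}{32}
 =\frac{\Gamma(3/4)^2}{4\sqrt\pi}=\frac{\pi}{6c}.
\end{align*}
This proves \eqref{eq:wkb}.

\emph{Step 4: an integral representation.} For $\Re\zeta\ge0$ define
\[
 F(\zeta)=\log Q\big(-(\zeta/c)^{4/3}\big)
 =\tfrac12\log3+\sum_j\log\{1+(\zeta/c)^{4/3}/E_j\}.
\]
Then $F(\zeta)=O(1+|\zeta|^{4/3})$. Write $F(it)=u(t)+i\theta(t)$ for
$t\ge0$. At $E=-(t/c)^{4/3}$, equation \eqref{eq:functional} becomes
\begin{equation}\label{eq:sinh}
 \sinh u(t)=e^{-F(t)}\cos\theta(t).
\end{equation}
Hence $|u|\le\sinh^{-1}(1/\sqrt3)=\frac12\log3$, and $u$ decays
exponentially by \eqref{eq:wkb}. It follows that
\begin{equation}\label{eq:rep}
 F(\zeta)=\zeta+\frac2\pi\int_0^\infty\frac{\zeta\,u(t)}{\zeta^2+t^2}\,dt,
 \qquad \int_0^\infty u(t)\,dt=\frac{\pi^2}{24}.
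\end{equation}
Indeed, $F$ minus the integral term has zero real part on the imaginary
axis. By reflection and the growth bound it is a linear function. Its
coefficients, and the value of $\int u$, are read off from
\eqref{eq:wkb}.

Let $r_j=cE_j^{3/4}$. By Step 2,
$F(r_je^{i\pi/4})=-\log|\sigma_j|+i\pi(j-\frac12)$. So $\varepsilon_j$ is
the real part minus the imaginary part of this number. The term $\zeta$
in \eqref{eq:rep} makes no contribution to the difference, and
\begin{equation}\label{eq:eps}
 \varepsilon_j=\frac{2\sqrt2}{\pi}\int_0^\infty
 \frac{r_j^3}{r_j^4+t^4}\,u(t)\,dt
 =\frac{\sqrt2\,\pi}{12r_j}+O(r_j^{-5}).
\end{equation}
The imaginary part of \eqref{eq:rep} gives
$r_j=\sqrt2\,\pi(j-\frac12)+O(j^{-1})$. Thus
$\varepsilon_j=1/(12j)+O(j^{-2})$.

\emph{Step 5: positivity.} The kernel in \eqref{eq:eps} decreases in $t$.
After integration by parts, it suffices to show that $U(t)=\int_0^tu$ is
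positive for $t>0$. By \eqref{eq:rep}, $|F(t)-t|\le\frac12\log3$, so
\eqref{eq:sinh} gives $|u(t)|\le\sqrt3e^{-t}$. Differentiation shows that
$\arg(1+\omega x)$ increases for $x\ge0$ and is at most $2\log(1+x)$.
Therefore $\theta$ increases from $0$ to $\infty$, and
\[
 \theta(t)\le2\{F(t)-\tfrac12\log3\}\le2t .
\]
Define $t_1$ by $\theta(t_1)=3\pi/2$. Then $t_1\ge3\pi/4$, and for
$t\ge t_1$,
\[
 U(t)\ge\pi^2/24-\sqrt3e^{-3\pi/4}>0.24 .
\]
On $(0,t_1)$, by \eqref{eq:sinh}, $u$ is first positive and then
negative. So $U>0$ there as well, and (a) is proved.

\emph{Step 6: counting.} Let $e_k$ be the $k$th elementary symmetric
function and $q=e^{-2\pi}$. By (a), $\sigma_j^2<q^{j-1/2}$. By
\citet[Theorem 1]{john18},
$\sigma_1^2\le\operatorname{tr}V^2=1/(6\sqrt3\pi)<\frac34q^{1/2}$.
Euler's identity states that
$e_k(q^{3/2},q^{5/2},\dots)=q^{k^2/2+k}/\prod_{l\le k}(1-q^l)$.
Separating the terms that contain $\sigma_1^2$, we get
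\[
 \Pr\{T_2^*\ge k\}\le e_k(\sigma^2)
 \le\frac{\frac34+q^k}{\prod_{l\ge1}(1-q^l)}\,q^{k^2/2}<e^{-\pi k^2},
\]
which is (b).

For (c), note that if $a_{j+1}/a_j\to r$ and $\sup_j|a_{j+1}/a_j|<1$,
then
\begin{equation}\label{eq:ek}
 e_k(a)\sim a_1\cdots a_k\Big/\prod_{l\ge1}(1-r^l).
\end{equation}
To see this, write the $k$-subsets of indices as $\{i+m_i\}_{i\le k}$
with $0\le m_1\le\dots\le m_k$. They correspond to partitions with at
most $k$ parts. For a fixed partition of $M$, the ratio
$\prod_i a_{i+m_i}/a_i$ tends to $r^M$, and dominated convergence
applies. By (a) and \eqref{eq:ek},
$e_k(\sigma^2)\sim C_2k^{-1/6}e^{-\pi k^2}$. Finally,
$\E z^{T_2^*}=\sum_le_l(\sigma^2)(z-1)^l$, so $\Pr\{T_2^*=k\}$ differs
from $e_k(\sigma^2)$ by at most
$\sum_{l>k}2^le_l(\sigma^2)=o(e_k(\sigma^2))$.
\end{proof}

\textbf{Remarks.} 1. Under $x=r^2/4$, equation \eqref{eq:ode} becomes the
radial quartic oscillator in two dimensions. The use of rotated solutions
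in Step 2 is the exact quantization method of \citet{voros83}. See
\citet{ddt07} for such functional equations and the integral equations
that they yield.

2. The constant $\pi$ has a heuristic explanation. The integral
$\int_0^{\sqrt E}\sqrt{(E-x^2)/x}\,dx$ measures both the phase of an
eigenfunction to the right of $0$ and its exponential growth to the left.
Each additional zero therefore costs a factor of about $e^{-\pi}$ in
$|\sigma_j|$.

\section{The complex Wishart and GUE cases}
\label{sec:complex}

We now compare finite matrices with the limit. Normalize GUE($N$) to have
density proportional to $\exp(-\frac N2\operatorname{tr}A^2)$, so that
its upper bulk edge is $2$.

\begin{thm}\label{thm:complex}
The count $T_2(N,n)$ is stochastically increasing in each of $N$ and $n$,
and for all $N,n,k\ge1$,
\[
 \Pr\{T_2(N,n)\ge k\}\le\Pr\{T_2^*\ge k\}<e^{-\pi k^2}.
\]
The number of GUE($N$) eigenvalues above $2$ is stochastically increasing
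in $N$ and satisfies the same bounds.
\end{thm}

By transposition we may take $n\ge N$. It is convenient to let $n$ be
real. Put
\[
 a=n-N,\quad m=n+N,\quad w(y)=y^ae^{-y},\quad \Delta(y)=y^2-2my+a^2 .
\]
The roots of $\Delta$ are $y_\pm=(\sqrt n\pm\sqrt N)^2$. The eigenvalues
of $XX^*$ form the determinantal process of the projection onto
$\mathcal P=\{P\sqrt w:\deg P<N\}$. For a threshold $s>0$, set
$p(y)=y(y-s)$ and
\[
 L\psi=-(p\psi')'+\frac{(y-s)\Delta(y)}{4y}\,\psi .
\]
Commuting operators of this kind are due to \citet{grun83}. We derive the
properties that we need.

\begin{lem}\label{lem:eigen}
The space $\mathcal P$ has a basis $\psi_j=P_j\sqrt w$, $1\le j\le N$, of
eigenfunctions of $L$, with $\psi_j(s)=1$, which is orthogonal on both
$(0,s)$ and $(s,\infty)$. The polynomial $P_j$ has $j-1$ zeros in
$(s,\infty)$ and $N-j$ zeros in $(0,s)$. If $s=y_+$ and
$L\psi_j=E\psi_j$, then
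\begin{equation}\label{eq:edge}
 E\ge2,\qquad |1-z/s|^{-1}\le(E-1)/\sqrt2\quad
 \text{for each zero $z$ of $P_j$}.
\end{equation}
\end{lem}

\begin{proof}
On the polynomial factor, $L$ acts as
\[
 P\mapsto-pP''-\{p'+(y-s)(a-y)\}P'+\{y-N(y-s)-\tfrac12(a+s)\}P .
\]
This sends $y^d$ to $(d+1-N)y^{d+1}$ plus lower terms, so $L$ preserves
$\mathcal P$. The boundary form $pw(P\tilde P'-P'\tilde P)$ vanishes at
$0$, $s$ and $\infty$. Hence $L$ is symmetric on $\mathcal P$ for
integration over either interval. Both indicial roots at $s$ are $0$. So
eigenfunctions do not vanish at $s$, and the eigenvalues are simple.
List them in increasing order. By Sturm comparison, $\psi_{j+1}$ has
strictly more zeros than $\psi_j$ in $(s,\infty)$, where $p>0$, and
strictly fewer in $(0,s)$, where $p<0$. Thus $P_j$ has at least $j-1$ and
$N-j$ zeros in these intervals, and its degree allows no others.

Let $s=y_+$. Integration by parts on $(s,\infty)$ shows that $E>0$. In
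the variable $x=y/s-1$ the equation is
$(x(1+x)\psi_x)_x=(-E+O(x^2))\psi$, so
$\psi=1-Ex+\frac14E(E+2)x^2+\cdots$. Computing $-(\log\psi)_{xx}$ at $0$
from this series, and again from $\psi=P_j\sqrt w$, gives
\[
 \tfrac12E(E-2)=\tfrac12a+\sum_{P_j(z)=0}(1-z/s)^{-2}.
\]
This implies \eqref{eq:edge}.
\end{proof}

By the double orthogonality, the number of points above $s$ is a sum of
independent Bernoulli variables with means
\[
 \mu_j(N,n;s)=\int_s^\infty\psi_j^2\Big/\int_0^\infty\psi_j^2\ \in(0,1).
\]
These means are smooth in $(n,s)$ and tend to $0$ as $s\to\infty$. Write
$\mu_j(N,n)$ for the value at $s=y_+$. We fix $j$, drop it from the
notation, and put $\chi(t)=\mathbf 1\{t>s\}-\mu$. Then $\chi\psi$ is
orthogonal to $\mathcal P$. On the upper half-plane $\HH$ define
\[
 h(y)=\frac1{\psi(y)^2}\int_0^\infty\frac{\chi(t)\psi(t)^2}{t-y}\,dt .
\]

\begin{lem}\label{lem:h}
We have $h'=-s/(p\psi^2)$. Moreover
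$d\nu=s^{-1}(t-s)\chi(t)\psi(t)^2dt$ is a probability measure with mean
$m$, and
\begin{equation}\label{eq:G}
 G(y):=\frac{h(y)}{h'(y)}=\int\frac{y}{y-t}\,d\nu(t).
\end{equation}
\end{lem}

\begin{proof}
Let $R(y)=\int_0^\infty\chi Pw\,(t-y)^{-1}dt$. Orthogonality gives
$\psi^2h=PR$ and $R=O(|y|^{-N-1})$. Expansions of $R$ at infinity hold up
to the cut, and may be differentiated, because the tail of the path of
integration can be rotated. Now
\[
 p\psi^2h'=p\,\{PR'-P'R-(a/y-1)PR\}.
\]
The jump of $R$ across $(0,s)$ or $(s,\infty)$ is a constant multiple of
$Pw$, for which the braces vanish. So the right side is analytic off
$\{0,s\}$. It grows at most logarithmically at these two points and is
bounded at infinity, hence it is constant. Near $s$, the function
$R+Pw\log(y-s)$ continues analytically from $\HH$, so the constant is
$-s\psi(s)^2=-s$.

The measure $\nu$ is positive, and \eqref{eq:G} follows from
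$\int\chi\psi^2=0$. In particular $\psi^2h$ is asymptotic to a nonzero
multiple of $y^{-2}$. Therefore
\[
 1/G=(\log(\psi^2h))'-2\psi'/\psi=1-m/y+O(y^{-2}),
\]
which identifies the mass and the mean of $\nu$.
\end{proof}

Lemma \ref{lem:h} shows that $\psi h$ is a second solution of
$L\psi=E\psi$. In the variable $x=y/s-1$, both $\sqrt p\,\psi$ and
$\sqrt p\,\psi h$ solve $Y_{xx}=SY$, where
\begin{align}
 S&=\frac{\Delta(y)}{4(1+x)^2}-\frac{E}{x(1+x)}-\frac1{4x^2(1+x)^2}
   \notag\\
  &=-\frac1{4x^2}-\frac{E-\frac12}{x}+E-\frac34+\frac{\Delta(s)}4+O(x).
   \label{eq:S}
\end{align}
We use the product of these solutions to vary $n$, and their ratio to
vary $N$.

\begin{lem}\label{lem:n}
The function $n\mapsto\mu_j(N,n)$ is increasing on $[N,\infty)$.
\end{lem}

\begin{proof}
By continuity we may assume $a>0$. Take $s=y_+$ and put $\tau=1-t/s$. The
quotient defining $\mu$ is stationary in $P$, so it may be differentiated
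with $P$ held fixed. Since $dy_+/dn=1+\sqrt{N/n}$,
\begin{equation}\label{eq:deriv}
 \frac{d\mu}{dn}\int_0^\infty\psi^2=\Lambda-1-\sqrt{N/n},
\end{equation}
where
\[
 \Lambda=\int_0^\infty\chi\psi^2\log(t/s)\,dt
 =\int\!\!\int_0^1\frac{dv\,d\nu}{1-\tau v}.
\]

In the rest of this proof primes denote derivatives in $x$. Let
$\mathcal Mf=2Sf'+S'f-\frac12f'''$. The function $G$ is a product of two
solutions of $Y''=SY$, so $\mathcal MG=0$ and
\begin{equation}\label{eq:lagrange}
 G\,\mathcal Mf=\{2SfG-\tfrac12(f''G-f'G'+fG'')\}'.
\end{equation}
Choose $f=1+1/x$. As $\Delta=sx(sx+4\sqrt{Nn})$, we have
\[
 (1+x)\mathcal Mf=-\frac{s\sqrt{Nn}}x+E\,\frac{3+2x}{x^3}+\frac{4+3x}{x^4}.
\]
We integrate \eqref{eq:lagrange} over $x<-1$, that is, over $y<0$. At
$-\infty$ the braces tend to $s^2/2$. At $y=0$, $h$ is asymptotic to a
multiple of $y^{-a}$, so $G\sim-y/a$. By \eqref{eq:G} and dominated
convergence, $G'\to-s/a$ and $(1+x)G''\to0$ there. Also
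$S\sim(a^2-1)/\{4(1+x)^2\}$ to leading order, so the braces tend to
$sa/2$. The integral is thus $s(a-s)/2=-s(N+\sqrt{Nn})$.

Now substitute $G/(1+x)=\int(x+\tau)^{-1}d\nu$ and $x=-1/v$. The result
is
\begin{align*}
 s\sqrt{Nn}\,\big(\Lambda-1-\sqrt{N/n}\big)
 &=\int\!\!\int_0^1\frac{E(3v^2-2v)+3v^2-4v^3}{1-\tau v}\,dv\,d\nu\\
 &=\int\!\!\int_0^1v^2(1-v)(E-v)\frac{\tau}{(1-\tau v)^2}\,dv\,d\nu,
\end{align*}
after an integration by parts. Here $E\ge2$, and
$\tau/(1-\tau v)^2\ge\tau$ for every $\tau<1$. Since
$\int\tau\,d\nu=1-m/s>0$, the derivative in \eqref{eq:deriv} is positive.
\end{proof}

\begin{lem}\label{lem:N}
If $n\ge N+2$ and $j\le N$, then $\mu_j(N,n)\le\mu_j(N+1,n-1)$.
\end{lem}

\begin{proof}
We first describe $\log h$ for arbitrary $n\ge N$ and $s>0$. By
\eqref{eq:G}, $\Im G<0$ on $\HH$. So $h$ has no zeros there, and
$g=\log h$ has derivative $1/G$ with positive imaginary part. Integrating
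along segments shows that $g$ is injective.

On the positive axis $\Im h=\pi\chi$. The point $s$ and the zeros of $P$
cut this axis into $N+1$ intervals. By the formula for $h'$, each
interval is mapped monotonically onto a whole horizontal line. Also $h$
has simple poles at the zeros of $P$, and $h\sim-\log(y-s)$ at $s$.
Choose the branch with $\Im g\to0$ at $s$. Moving right from $s$,
$\Im g$ gains $\pi$ along each interval and $\pi$ in passing above each
pole. Moving left, it loses the same amounts. It loses a further $\pi a$
in passing above $0$, where $h$ is asymptotic to a multiple of $y^{-a}$,
or of $\log y$ if $a=0$. On the negative axis $g'>0$.

Consequently $g$ maps the negative axis onto the line
$\Im\zeta=-\pi(m-2j+1)$. It maps the $N+1$ intervals onto the boundaries
of the sets
\begin{align*}
 A_l^+&=\{\zeta:\ 2l\pi<\Im\zeta<(2l+1)\pi,\ \Im e^\zeta\ge\pi(1-\mu)\},
   &&0\le l<j,\\
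 A_l^-&=\{\zeta:\ 2l\pi<-\Im\zeta<(2l+1)\pi,\ \Im e^\zeta\le-\pi\mu\},
   &&0\le l\le N-j.
\end{align*}
At all remaining boundary points of $\HH$, including $\infty$, we have
$|g|\to\infty$. These curves and the line therefore form the entire
boundary of $g(\HH)$, and
\begin{equation}\label{eq:domain}
 g(\HH)=\{\Im\zeta>-\pi(m-2j+1)\}\setminus
 \Big(\bigcup_{l=0}^{j-1}A_l^+\cup\bigcup_{l=0}^{N-j}A_l^-\Big).
\end{equation}

Suppose now that the lemma fails. Let $g,s,E,S$ refer to $(N+1,n-1)$ with
threshold at its edge. By continuity there is $\hat s>(\sqrt N+\sqrt n)^2$
with $\mu_j(N,n;\hat s)=\mu_j(N+1,n-1)$. Let hats refer to
$(N,n;\hat s)$, so that $\hat\Delta(\hat s)>0$. The two systems have the
same $m$, $j$ and $\mu$. By \eqref{eq:domain}, $g(\HH)$ is $\hat g(\HH)$
with the single set $A^-_{N+1-j}$ removed. Hence
$\Psi=\hat g^{-1}\circ g$ maps $\HH$ into itself.

Let $z\in(0,s)$ be the smallest zero of the unhatted polynomial, and put
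$\delta=1-z/s$. The extra boundary curve corresponds to $(0,z)$. So
$\Psi$ maps $(-\infty,0)$ onto itself and $(z,\infty)$ increasingly onto
$(0,\infty)$, with $\Psi(s)=\hat s$. By reflection it is analytic across
both intervals. The Nevanlinna representations of $\Psi$ and $\log\Psi$
take the form
\[
 \Psi'(y)=\text{const}+\int_{[0,z]}\frac{d\varrho(t)}{(y-t)^2},\qquad
 \frac{\Psi'(y)}{\Psi(y)}=\int_{-\infty}^z\frac{\xi(t)\,dt}{(y-t)^2},
\]
where $\varrho$ is a positive measure, $0\le\xi\le1$, and $\xi=1$ on
$(-\infty,0)$. Expand
\[
 \phi(x):=\Psi(s(1+x))/\hat s-1=\alpha(x-bx^2+dx^3+\cdots).
\]
The two representations give
\begin{equation}\label{eq:coeff}
 1\le\alpha\le1/\delta,\qquad 0\le d\le b/\delta .
\end{equation}

The Schwarzian derivative of $h$ in $x$ is $\{h,x\}=-2S$. Since
$h=\hat h\circ\Psi$, the chain rule gives
$S=(\hat S\circ\phi)\phi'^2-\frac12\{\phi,x\}$. Up to terms $O(x)$,
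\[
 \frac{\phi'^2}{\phi^2}=\frac1{x^2}-\frac{2b}x+4d-b^2,\qquad
 \frac{\phi'^2}{\phi}=\frac\alpha x-3\alpha b,\qquad
 \{\phi,x\}=6(d-b^2).
\]
Insert these in \eqref{eq:S}. The coefficients of $x^{-1}$ give
$\alpha(\hat E-\frac12)=E-\frac12+\frac b2$. The constant terms then give
\[
 -\frac{\alpha^2}4\hat\Delta(\hat s)
 =(\alpha-1)\Big(E-\frac{\alpha+3}4\Big)
 +\Big\{b\Big(3E+\frac{\alpha-3}2\Big)-4d\Big\}+\frac{19}4b^2 .
\]
By \eqref{eq:edge} and \eqref{eq:coeff}, $1\le\alpha<E$ and
$4d\le2\sqrt2(E-1)b\le(3E-1)b$. All three terms on the right are
therefore nonnegative. This contradicts $\hat\Delta(\hat s)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complex}]
Lemma \ref{lem:n} gives $\mu_j(N,n)\le\mu_j(N,n+1)$ for $n\ge N$. If
$n\ge N+1$, Lemma \ref{lem:N} continues this with
$\mu_j(N,n+1)\le\mu_j(N+1,n)$. The Bernoulli representation and symmetry
in $(N,n)$ now prove stochastic monotonicity. Since $T_2(M,M)$ converges
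in law to $T_2^*$, the bounds follow from Theorem \ref{thm:airy}(b).

For fixed $N$, the matrix $(XX^*-nI)/\sqrt{Nn}$ converges in law to
GUE($N$) as $n\to\infty$, and the rescaled threshold tends to $2$. So
both assertions pass to GUE.
\end{proof}

\begin{table}[h]
\centering
\caption{Probabilities of exactly $k$ GUE($N$) eigenvalues above the edge,
from Table 1 of \citet{john18}, and the bound of Theorem
\ref{thm:complex}.}
\label{tab:gue}
\medskip
\begin{tabular}{cccc}
 & $k=1$ & $k=2$ & $k=3$\\[4pt]
$N=10$ & $2.87\cdot10^{-2}$ & $1.36\cdot10^{-6}$ & $6.9\cdot10^{-14}$\\
$N=500$ & $3.05\cdot10^{-2}$ & $2.14\cdot10^{-6}$ & $2.8\cdot10^{-13}$\\
$e^{-\pi k^2}$ & $4.32\cdot10^{-2}$ & $3.49\cdot10^{-6}$ & $5.3\cdot10^{-13}$
\end{tabular}
\end{table}

\textbf{Remarks.} 1. Table \ref{tab:gue} shows that the bound is within a
factor of two of Johnstone's values at $N=500$. The proofs make no use of
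these numbers.

2. Studying a differential equation through the conformal geometry of a
ratio of solutions goes back to Schwarz and Nevanlinna. See
\citet{erga09} for its use in eigenvalue problems.

\section{The real Wishart case}
\label{sec:real}

Write $W_N(n,I)$ for the law of $XX^\top$ when $X$ is real. Normalize
GOE($N$) to have density proportional to
$\exp(-\frac N4\operatorname{tr}A^2)$.

\begin{thm}\label{thm:real}
(a) For all $N,n,k\ge1$,
\[
 \Pr\{T_1(N,n)\ge k\}\le\Pr\{T_2^*\ge k\}^{1/2}<e^{-\pi k^2/2}.
\]
The same bounds hold for the number of GOE($N$) eigenvalues above $2$.

(b) With $\kappa$ as in Theorem \ref{thm:airy}, put
$C_1=\kappa/\prod_{l\ge1}\{1-(-e^{-\pi})^l\}$. As $k\to\infty$,
\[
 \Pr\{T_1^*\ge k\}\sim\Pr\{T_1^*=k\}\sim C_1\,k^{-1/12}e^{-\pi k^2/2}.
\]
\end{thm}

\begin{proof}
(a) Take $n\ge N$. Superpose the spectra of independent $W_N(n,I)$ and
$W_{N+1}(n+1,I)$ matrices. By a theorem of \citet{fora01}, the points of
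even rank are distributed as the spectrum of the complex $XX^*$ with
dimensions $(N,n)$; see also \citet[eq.~(3.1)]{forr06}. We use this
identity as \citet{ledo07} does for the largest eigenvalue.

If each real spectrum has at least $k$ points above
$y_+=(\sqrt N+\sqrt n)^2$, then at least $k$ points of even rank lie
above $y_+$. Adding a row and a column to $X$ cannot decrease any of its
singular values. Each of the two independent events thus has probability
at least $\Pr\{T_1(N,n)\ge k\}$, and
\[
 \Pr\{T_1(N,n)\ge k\}^2\le\Pr\{T_2(N,n)\ge k\}.
\]
Apply Theorem \ref{thm:complex}. For GOE, let $n\to\infty$ with $N$
fixed.

(b) We use the generating function of \citet{dieng05}, in the determinant
form obtained by taking the square root in \citet[Corollary 1]{forr06}.
For $0\le z\le1$,
\[
 \E z^{T_1^*}=\frac12\sum_\pm\Big(1\pm\sqrt{\frac{1-z}{1+z}}\Big)
 \det\big(I\mp\sqrt{1-z^2}\,V\big).
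\]
With $e_l=e_l(\sigma)$, the right side is the entire function
\[
 \sum_{l\ge0}e_{2l}(1-z^2)^l-(1-z)\sum_{l\ge0}e_{2l+1}(1-z^2)^l .
\]
The polynomial multiplying $e_l$ has degree $l$, leading coefficient
$\pm1$, and all coefficients at most $2^l$ in modulus. Hence
$\Pr\{T_1^*=k\}$ differs from $|e_k|$ by at most $\sum_{l>k}2^l|e_l|$.
Theorem \ref{thm:airy}(a) and \eqref{eq:ek}, with $r=-e^{-\pi}$, give
$|e_k|\sim C_1k^{-1/12}e^{-\pi k^2/2}$. The error is therefore
$o(|e_k|)$.
\end{proof}

\textbf{Remark.} For $\beta=1,2$,
\[
 \sup_{N,n}\E\exp\{tT_\beta(N,n)^2\}<\infty
 \quad\text{if and only if}\quad t<\beta\pi/2 .
\]
Sufficiency follows from \eqref{eq:upper}. Necessity follows from
Theorems \ref{thm:airy}(c) and \ref{thm:real}(b) by Fatou's lemma, since
$\sum_kk^{-\beta/12}$ diverges.

\section{Application to covariance estimation}
\label{sec:appl}

Let $\check\lambda_1\ge\dots\ge\check\lambda_p$ be the eigenvalues of
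$n^{-1}\sum_iZ_iZ_i^\top$, where $Z_1,\dots,Z_n$ are independent
$\mathrm N_p(0,\Sigma)$ vectors. Suppose that $r<p$ eigenvalues of
$\Sigma$ exceed $1$ and that the others equal $1$. The bulk shrinkers of
\citet{dgj18} replace every sample eigenvalue up to $(1+\sqrt{p/n})^2$
by $1$. They therefore retain at most
\[
 \hat r=\#\{j:\check\lambda_j>(1+\sqrt{p/n})^2\}
\]
components. For fixed $r$ and $p/n\to\gamma\in(0,1]$, \citet{john18}
deduces from the limiting mean that the excess $(\hat r-r)_+$ is bounded
in probability.

His interlacing argument now gives a finite-sample statement. Compressing
to the unit eigenspace of $\Sigma$ bounds $n\check\lambda_{r+k}$ by the
$k$th eigenvalue of a $W_{p-r}(n,I)$ matrix, whose edge is at most
$(\sqrt p+\sqrt n)^2$. By Theorem \ref{thm:real}(a), for all $p,n,r$ and
all spike sizes,
\begin{equation}\label{eq:rank}
 \Pr\{\hat r\ge r+k\}<e^{-\pi k^2/2},\qquad k\ge1 .
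\end{equation}
Thus $\hat r-1$ is a lower confidence bound for $r$ with coverage above
$0.998$, and $\hat r-2$ fails with probability below $7.3\cdot10^{-7}$.
Likewise, the difference between a bulk shrinkage estimator and its
rank-aware version has rank $k$ or more with probability below
$e^{-\pi k^2/2}$. Taking $\Sigma=I$, Theorem \ref{thm:real}(b) shows that
$\pi/2$ in \eqref{eq:rank} cannot be increased, even at the cost of a
constant prefactor.

\section{Final Remarks}

The results cover Gaussian entries and $\beta=1,2$. We expect
$-k^{-2}\log\Pr\{T_\beta^*\ge k\}\to\beta\pi/2$ for every $\beta>0$, but
our proof depends on determinantal formulas. Stochastic monotonicity in
the dimensions is proved only for complex matrices. We also do not have a
closed form for the constant $\kappa$, which determines both $C_1$
and $C_2$.

\end{document}
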